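# Well-Posedness for Set Optimization Problems with Closed Bounded Values: Projective Complexity and Independence from ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract**
In this paper, we ask whether generalized well-posedness of a set optimization problem can be read off from its data. We consider three set order relations and uniformly continuous maps with closed bounded values. The feasible set $M$ is an uncountable complete separable metric space. The image space $Y$ is a separable Banach space of dimension at least two, ordered by a closed convex pointed cone with nonempty interior. When the values have closed sums with the cone and its negative, we characterize well-posedness together with the domination property, without reference to the solution set. We then locate well-posedness itself in the projective hierarchy. For finite dimensional $Y$, it is Borel if $M$ is compact, $\mathbf\Pi^1_1$-complete if $M$ is $\sigma$-compact but not compact, and $\mathbf\Pi^1_2$-complete otherwise. For infinite dimensional $Y$, it is always $\mathbf\Pi^1_4$-complete, so no Borel scalarization or vectorization characterizes it. Finally, we exhibit a convex Lipschitz problem on the unit square, with values in the space of convergent sequences, which is generalized well-posed if and only if every real is constructible. If ZFC is consistent, it does not decide whether this problem is generalized well-posed.

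**Keywords** Set order relation · Set optimization problem · Well-posedness · Measure of noncompactness · Projective hierarchy · Independence

**Mathematics Subject Classification (2020)** 49K40 · 49J53 · 03E15 · 03E35

## 1 Introduction

An optimization problem is well-posed, roughly speaking, when almost optimal points must lie near optimal ones. Tikhonov [20] required a unique minimizer that attracts every minimizing sequence. When there are several solutions, one asks instead that every minimizing sequence have a subsequence converging to a solution, or only that it approach the solution set [3]. The first of these two properties, generalized well-posedness, has a complete test in the scalar case. By the theorem of Furi and Vignoli [7], a lower semicontinuous function $f$, bounded below on a complete metric space, has this property if and only if the Kuratowski measure of noncompactness of $\{f\le\inf f+\varepsilon\}$ tends to zero with $\varepsilon$. The test does not mention the minimizers, whose existence is part of the conclusion.

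In set optimization, the values of the objective map are compared as whole sets, by the lower, upper, or set less relation [13, 17]. Well-posedness for such problems was introduced by Zhang et al. [22] and developed, among others, in [5, 9] and recently in [19]. Vui, Anh, and Wangkeeree [21] treated all three relations. Their sufficient conditions assume that the solution set is compact. Their characterizations, by the Kuratowski measure and by stability, use approximate solution sets that are defined from the exact one. Hence one has to solve the problem before one can test it. A related line of research replaces set optimization problems by scalar or vector ones [6, 11, 12].

Our aim is to determine when a test in terms of the data alone exists. The data are the distances from points of the image space to the values of the objective map. A condition built from these numbers by countably many arithmetic operations, suprema, limits, and comparisons defines a Borel set of problems. The Furi–Vignoli condition is of this kind. Quantifiers over points, sequences, or other parameters from complete separable metric spaces lead to the projective classes $\mathbf\Pi^1_1,\mathbf\Pi^1_2,\dots$. A $\mathbf\Pi^1_n$-complete property cannot be expressed with fewer than $n$ alternating blocks of such quantifiers.

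We first prove a Furi–Vignoli theorem for set optimization (Theorem 1). It applies to continuous maps whose values have closed sums with the ordering cone and its negative, and it characterizes generalized well-posedness together with the domination property. Neither restriction can be removed from any Borel test. Indeed, Theorem 2 gives the following classification for uniformly continuous maps with closed bounded values, from an uncountable complete separable metric space $M$ to a separable Banach space $Y$. It holds for each of the three relations and every closed convex pointed cone with nonempty interior.

| Image space | Feasible set | Generalized well-posedness is |
|---|---|---|
| $2\le\dim Y<\infty$ | compact | Borel |
| $2\le\dim Y<\infty$ | $\sigma$-compact, not compact | $\mathbf\Pi^1_1$-complete |
| $2\le\dim Y<\infty$ | not $\sigma$-compact | $\mathbf\Pi^1_2$-complete |
| $\dim Y=\infty$ | arbitrary, for instance $[0,1]$ | $\mathbf\Pi^1_4$-complete |

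In this setting, vector problems never exceed the second level. The last row therefore separates set optimization from vector optimization (Corollary 1). Above the second level, the truth of a statement can depend on the model of set theory, and this happens even for convex problems in two variables. We define such a problem, with values in the space of convergent sequences, which is generalized well-posed under Gödel's axiom of constructibility and is not if the continuum hypothesis fails (Theorem 4).

Our tools from descriptive set theory are classical [16]. Complete sets above the first projective level occur elsewhere in analysis, see Becker [2]. Kaufman [15] used nonreflexive spaces to encode analytic sets in convex ones, and Section 4 follows this idea. An independence result in another applied field is given in [4]. We know of no published counterpart in optimization of the last two rows of the table or of Theorem 4.

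Section 2 fixes the setting and collects the results that we use. Section 3 contains the criterion and the classification. Section 4 treats convex problems and proves the independence result.

## 2 Preliminaries

Let $(M,d)$ be a nonempty complete separable metric space and $Y$ be a separable real Banach space. Let $K\subset Y$ be an *ordering cone*, that is, a closed convex pointed cone with nonempty interior. Fix $e\in\operatorname{int}K$. Multiplying $e$ by a positive number changes none of the notions below, so we assume that $e+y\in K$ whenever $\|y\|\le1$. We denote the Hausdorff distance by $H$ and the Kuratowski measure of noncompactness by $\mu$.

For nonempty $A,B\subset Y$, the set order relations are
$$A\le^lB\iff B\subset A+K,\qquad A\le^uB\iff A\subset B-K,$$
and $A\le^sB$ means that both hold. Throughout, $\alpha\in\{l,u,s\}$ is arbitrary. For $F:M\rightrightarrows Y$ with nonempty closed bounded values, consider the problem
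$$(\mathrm P_\alpha)\qquad \alpha\text{-}\operatorname{Min}F(x)\quad\text{subject to }x\in M.$$
We write $x\preceq y$ if $F(x)\le^\alpha F(y)$. A point $z$ is *minimal* if $x\preceq z$ implies $z\preceq x$, and $\operatorname{Min}F$ is the set of minimal points. The problem has the *domination property* if for each $x\in M$ there is $z\in\operatorname{Min}F$ with $z\preceq x$.

**Definition 1** [21, 22] A sequence $\{x_n\}\subset M$ is a *generalized minimizing sequence* if $F(x_n)\le^\alpha F(z_n)+\varepsilon_ne$ for some $z_n\in\operatorname{Min}F$ and some nonnegative $\varepsilon_n\to0$. Problem $(\mathrm P_\alpha)$ is

(a) *generalized well-posed* if each such sequence has a subsequence converging to a point of $\operatorname{Min}F$;

(b) *weak metrically well-posed* if $\operatorname{Min}F\ne\emptyset$ and $d(x_n,\operatorname{Min}F)\to0$ for each such sequence.

Condition (a) holds vacuously if $\operatorname{Min}F=\emptyset$. All problems constructed below have minimal solutions, so our lower bounds do not depend on this convention.

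Continuity of set-valued maps always refers to $H$. We call $F$ *cone-closed* if $F(x)+K$ and $F(x)-K$ are closed for every $x$. This holds if the values are compact, in particular if $\dim Y<\infty$. By weak compactness, it also holds if $Y$ is reflexive and the values are convex.

We use the Gerstewitz function $\varphi(y):=\min\{t\mid y\in te-K\}$, see [8]. It is sublinear, $\varphi(y+te)=\varphi(y)+t$, $|\varphi(y)|\le\|y\|$, and $\varphi(y)\le0$ if and only if $y\in-K$. In the spirit of [11], for nonempty bounded sets put
$$q_l(A,B):=\sup_{b\in B}\inf_{a\in A}\varphi(a-b),\qquad q_u(A,B):=\sup_{a\in A}\inf_{b\in B}\varphi(a-b),\qquad q_s:=\max\{q_l,q_u\}.$$
We abbreviate $q(x,y):=q_\alpha(F(x),F(y))$.

**Lemma 1** *The following assertions hold for $x,y,z\in M$ and $t\in\mathbb R$.*

(i) *$q(x,y)<t\ \Rightarrow\ F(x)\le^\alpha F(y)+te\ \Rightarrow\ q(x,y)\le t$. If $F$ is cone-closed, the second implication is an equivalence.*

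(ii) *$q(x,z)\le q(x,y)+q(y,z)$, $q(x,x)=0$, and $|q(x,y)|\le H(F(x),F(y))$.*

(iii) *If $z\in\operatorname{Min}F$, then $q(x,z)\ge0$.*

*Proof* The relation $A\le^lB+te$ says that for every $b\in B$ there is $a\in A$ with $\varphi(a-b)\le t$. If $A+K$ is closed, the set of such $t$ is closed. The case of $\le^u$ is symmetric, and (i) follows.

Subadditivity of $\varphi$ gives the triangle inequality, and $\varphi\le\|\cdot\|$ gives $q(x,y)\le H(F(x),F(y))$. Since $q(x,x)$ is finite and $q(x,x)\le2q(x,x)\le0$, we get $q(x,x)=0$. Thus $q(x,y)\ge-q(y,x)$, which completes (ii).

If $q(x,z)<0$, then $x\preceq z$ and $q(z,x)>0$, so $z$ is not minimal. □

In particular, $q$ is continuous when $F$ is. Moreover, $\{x_n\}$ is a generalized minimizing sequence if and only if $q(x_n,z_n)\to0$ for some $z_n\in\operatorname{Min}F$.

Next, we describe the space of problems. Let $\mathcal F=\mathcal F(M,Y)$ be the set of uniformly continuous maps $F:M\rightrightarrows Y$ with nonempty closed bounded values. We give it the $\sigma$-algebra generated by the functions $F\mapsto d(y,F(x))$.

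Let $D\subset M$ be countable and dense. The nonempty closed bounded subsets of $Y$ form a complete space under $H$, so restriction to $D$ identifies $\mathcal F$ with the uniformly continuous maps on $D$. These form a Borel subset of a countable power of the Effros Borel space of $Y$. Hence $\mathcal F$ is a standard Borel space [16, Section 12]. The numbers $d(y,F(x))$ and $q(x,x')$ are Borel in $F$, the latter by the selection theorem [16, Theorem 12.13]. They are continuous in the other variables, and so they are jointly Borel. We put
$$\mathcal W_\alpha:=\{F\in\mathcal F\mid(\mathrm P_\alpha)\text{ is generalized well-posed}\}.$$

In standard Borel spaces, the $\mathbf\Sigma^1_1$ (analytic) sets are the projections of Borel sets. The $\mathbf\Pi^1_n$ sets are the complements of $\mathbf\Sigma^1_n$ sets, and the $\mathbf\Sigma^1_{n+1}$ sets are the projections of $\mathbf\Pi^1_n$ sets. Each class is closed under countable unions, countable intersections, and Borel preimages. Both classes of level $n$ are contained in both classes of level $n+1$, and $\mathbf\Pi^1_n\not\subset\mathbf\Sigma^1_n$ in every uncountable standard Borel space [16, Section 37].

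We identify $\Delta:=\{0,1\}^{\mathbb N}$ with the Cantor set in $[0,1]$. Let $Q\subset\Delta$ be the countable dense set of eventually zero sequences. Its complement $N:=\Delta\setminus Q$ is dense and homeomorphic to $\mathbb N^{\mathbb N}$.

**Definition 2** A set $\mathcal A\subset\mathcal F$ is *$\mathbf\Pi^1_n$-hard* if for every $\mathbf\Pi^1_n$ set $P\subset\Delta$ there is a Borel map $p\mapsto F_p$ from $\Delta$ to $\mathcal F$ with $P=\{p\mid F_p\in\mathcal A\}$. It is *$\mathbf\Pi^1_n$-complete* if it is also $\mathbf\Pi^1_n$.

A $\mathbf\Pi^1_n$-hard set is not $\mathbf\Sigma^1_n$, and in particular not Borel.

Every analytic subset of $\Delta^n$ is the projection of a closed subset of $\Delta^n\times N$. Taking closures in $\Delta^{n+1}$, we obtain the usual normal forms. For every $\mathbf\Pi^1_n$ set $P\subset\Delta$, $n\le4$, there is a compact $C\subset\Delta^{n+1}$ such that $p\in P$ if and only if
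$$\begin{aligned}
&\forall h\quad (p,h)\notin C &&(n=1),\\
&\forall x\ \exists h\quad (p,x,h)\in C &&(n=2),\\
&\forall x\ \exists t\ \forall h\quad (p,x,t,h)\notin C &&(n=3),\\
&\forall x\ \exists y\ \forall t\ \exists h\quad (p,x,y,t,h)\in C &&(n=4).
\end{aligned}\tag{1}$$
Here $x,y,t$ range over $\Delta$ and $h$ ranges over $N$.

Finally, we recall four classical results.

**Lemma 2** (i) [16, Corollary 6.5] *Every uncountable complete separable metric space contains a homeomorphic copy of $\Delta$.*

(ii) (Hurewicz, Kechris, Saint Raymond; see [16, Corollary 21.23]) *If an analytic subset of a complete separable metric space $X$ lies in no $\sigma$-compact subset of $X$, then it contains a set which is closed in $X$ and homeomorphic to $N$.*

(iii) (McShane [18]) *A bounded uniformly continuous real function on a subset of a metric space has a uniformly continuous extension with the same bounds.*

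(iv) (Kadets, Pełczyński; see [1, Theorem 1.5.6]) *If a bounded subset of a Banach space is not relatively weakly compact and its closure does not contain $0$, then it contains a basic sequence.*

## 3 Criteria and Complexity of Well-Posedness for Set Optimization Problems

The characterizations in [21] are based on the sets
$$S(\varepsilon):=\{x\in M\mid F(x)\le^\alpha F(z)+\varepsilon e\text{ for some }z\in\operatorname{Min}F\}.$$
If $(\mathrm P_\alpha)$ is generalized well-posed and has a solution, then $\operatorname{Min}F$ is compact and $\mu(S(\varepsilon))\to0$ as $\varepsilon\to0$ [21, Theorems 1 and 5 (i)]. The next example shows that the condition $\mu(S(\varepsilon))\to0$ is not sufficient.

*Example 1* Let $M=[0,2]$, $Y=\mathbb R$, $K=\mathbb R_+$, $e=1$, $\alpha=s$, and $F(x)=[-x,\min\{x,1\}]$. Then $\operatorname{Min}F=[0,1)\cup\{2\}$, so $(\mathrm P_s)$ is not generalized well-posed. However, $S(\varepsilon)=[0,2]$ for all $\varepsilon>0$. Thus Proposition 3 (iii) and Theorem 5 (ii) of [21] need a further assumption. In the proof of the former, the minimal point $z$ depends on $\varepsilon$.

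We obtain a criterion by relaxing both inequalities in the definition of minimality. Fix a countable dense set $D\subset M$. For $\varepsilon,\delta>0$, put
$$E(\varepsilon,\delta):=\{z\in D\mid \forall y\in D:\ q(y,z)<\delta\Rightarrow q(z,y)\le\varepsilon\},\qquad E(\varepsilon):=\bigcup_{\delta>0}E(\varepsilon,\delta).$$

**Theorem 1** *Let $F$ be continuous and cone-closed. Then $(\mathrm P_\alpha)$ is generalized well-posed and has the domination property if and only if the following conditions hold:*

(i) *For every $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that $\inf\{q(z,x)\mid z\in E(\varepsilon,\delta(\varepsilon))\}\le0$ for all $x\in D$.*

(ii) *$\mu(E(\varepsilon))\to0$ as $\varepsilon\to0$.*

*Proof* By continuity and the triangle inequality, the variable $y$ in the definition of $E(\varepsilon,\delta)$ and the variable $x$ in (i) may range over all of $M$.

Assume (i) and (ii). Call a sequence *admissible* if, for every $\varepsilon>0$, it eventually lies in $E(\varepsilon)$. By (ii), such a sequence is totally bounded, so it has a convergent subsequence. We claim that the limit $z$ of a convergent admissible sequence $\{z_n\}$ satisfies
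$$q(y,z)<\delta(\varepsilon)\ \Rightarrow\ q(z,y)\le\varepsilon\qquad(y\in M,\ \varepsilon>0).\tag{2}$$
Passing to a subsequence, we have $z_n\in E(1/n,\delta_n)$ for some $\delta_n>0$. By (i), there is $w_n\in E(\varepsilon,\delta(\varepsilon))$ with $q(w_n,z_n)<\delta_n$, and hence $q(z_n,w_n)\le1/n$. Let $q(y,z)<\delta(\varepsilon)$. For large $n$, we get $q(y,w_n)\le q(y,z_n)+1/n<\delta(\varepsilon)$. Therefore $q(w_n,y)\le\varepsilon$ and $q(z_n,y)\le\varepsilon+1/n$, which proves (2).

By (2) and Lemma 1 (i), each such limit is minimal. Given $x\in M$, condition (i) provides $z_n\in E(1/n)$ with $q(z_n,x)<1/n$. A cluster point $z$ of this sequence is minimal and satisfies $z\preceq x$. This is the domination property. If $x$ is itself minimal, then also $x\preceq z$, so (2) holds with $x$ in place of $z$.

Now let $q(x_n,z_n)\to0$ with $z_n\in\operatorname{Min}F$. Choose $x_n'\in D$ with $d(x_n,x_n')\to0$ and $q(x_n',z_n)\to0$. Fix $\varepsilon>0$. For large $n$, the inequality $q(y,x_n')<\delta(\varepsilon)/2$ implies $q(y,z_n)<\delta(\varepsilon)$, and then (2) gives
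$$q(x_n',y)\le q(x_n',z_n)+\varepsilon\le2\varepsilon.$$
So $\{x_n'\}$ is admissible, and a subsequence of $\{x_n\}$ converges to a minimal point.

Conversely, assume generalized well-posedness and the domination property, and fix $\varepsilon>0$. There is $\delta>0$ such that $q(y,z)<\delta$ implies $q(z,y)\le\varepsilon$ for all $z\in\operatorname{Min}F$ and $y\in M$. Otherwise, there are $z_n\in\operatorname{Min}F$ and $y_n\in M$ with $q(y_n,z_n)<1/n$ and $q(z_n,y_n)>\varepsilon$. Both sequences are generalized minimizing, so we may assume that they converge to minimal points $z$ and $y$. Then $y\preceq z$ and $q(z,y)\ge\varepsilon$, a contradiction.

It follows that all points of $D$ sufficiently near a given minimal point belong to $E(2\varepsilon,\delta/2)$. Together with the domination property, this gives (i). Finally, if $x\in E(\varepsilon)$ and $z\preceq x$ is minimal, then $q(x,z)\le\varepsilon$. Hence $E(\varepsilon)\subset S(\varepsilon)$, and (ii) follows. □

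*Remark 1* For a scalar function $f$ and $e=1$, we have $E(\varepsilon,\delta)=D\cap\{f\le\inf f+\varepsilon\}$. Condition (i) then says that $f$ is bounded below, and Theorem 1 becomes the Furi–Vignoli theorem for continuous functions. In general, (i) and (ii) define a Borel subset of $\mathcal F$. Indeed, $\varepsilon$ and $\delta$ may be taken rational, and (ii) says that for every $n$ some $E(1/k)$ is covered by finitely many balls of radius $1/n$ centered in $D$.

We turn to generalized well-posedness on its own, beginning with upper bounds.

**Proposition 1** (i) *The set $\mathcal W_\alpha$ is $\mathbf\Pi^1_4$.*

(ii) *There is a $\mathbf\Pi^1_2$ subset of $\mathcal F$ which contains the same cone-closed maps as $\mathcal W_\alpha$. It can be chosen $\mathbf\Pi^1_1$ if $M$ is $\sigma$-compact, and Borel if $M$ is compact.*

*Proof* Every sequence in $M$ has a subsequence which either converges or is *separated*, meaning that the distances between its terms have a positive lower bound. Hence $F\notin\mathcal W_\alpha$ if and only if there are sequences $\{x_n\},\{z_n\}$ and a point $x$ such that
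$$\begin{gathered}z_n\in\operatorname{Min}F\ \text{ for all }n,\qquad q(x_n,z_n)\to0,\\ \text{and either }\{x_n\}\text{ is separated or }x_n\to x\notin\operatorname{Min}F.\end{gathered}\tag{3}$$

(i) The relation $F(x)\le^lF(y)$ reads
$$\forall b\in Y\ \exists a\in Y:\quad b\notin F(y)\ \text{ or }\ \big(a\in F(x)\text{ and }b-a\in K\big).$$
It is therefore $\mathbf\Pi^1_2$ in $(F,x,y)$, and the same holds for $\le^u$ and $\le^s$. So the relation $z\in\operatorname{Min}F$ is $\mathbf\Pi^1_3$. By (3), the complement of $\mathcal W_\alpha$ is $\mathbf\Sigma^1_4$.

(ii) For cone-closed maps, we may replace $x\preceq y$ by the Borel relation $q(x,y)\le0$. Then minimality is $\mathbf\Pi^1_1$, and (3) defines a $\mathbf\Sigma^1_2$ set.

If $M$ is an increasing union of nonempty compact sets $M_k$, then $z$ is not minimal if and only if
$$\min_{x\in M_k}\max\{q(x,z),\,1/k-q(z,x)\}\le0\quad\text{for some }k.$$
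The minimum equals an infimum over a countable set. So minimality is Borel, and (3) defines a $\mathbf\Sigma^1_1$ set.

If $M$ is compact, the sets $\{y\mid y\preceq x\}$ are compact, and Zorn's lemma gives the domination property. Theorem 1 and Remark 1 then provide the Borel set. □

The lower bounds rest on two lemmas. The first lets us work on a closed subset of $M$ and add finitely many scalar criteria.

**Lemma 3** *Let $\dim Y\ge2$ and let $M_0\subset M$ be nonempty and closed. Let $f:\Delta\times M_0\to\mathbb R^n$ be bounded and uniformly continuous. Let $G:\Delta\times M\rightrightarrows Y$ be uniformly continuous, with nonempty closed values in a fixed ball. Then there is a Borel map $p\mapsto F_p\in\mathcal F$ with the following properties.*

(i) *For $a,b\in M_0$ and $0\le t\le1$, we have $F_p(a)\le^\alpha F_p(b)+te$ if and only if*
$$G(p,a)\le^\alpha G(p,b)+te\quad\text{and}\quad f_i(p,a)\le f_i(p,b)+t\quad(i=1,\dots,n).$$

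(ii) *The map $F_p$ and its restriction to $M_0$ have the same minimal points. Generalized well-posedness and the domination property each pass from the restriction to $F_p$.*

*Proof* The set $Y\setminus\{0\}$ is connected, so it is not the union of the disjoint nonempty relatively closed sets $\pm K\setminus\{0\}$. Hence there is $v_0\in Y$ with
$$\gamma:=\min\{\varphi(v_0),\varphi(-v_0)\}>0.\tag{4}$$
Extend $f$ to $\Delta\times M$ by Lemma 2 (iii). Choose $R$ so that the values of $G$ and all points $f_i(p,x)e$ lie in the ball of radius $R$ about $0$. Take $\lambda>(2R+1)/\gamma$ and put
$$\tilde F_p(x):=G(p,x)\cup\{i\lambda v_0+f_i(p,x)e\mid i=1,\dots,n\}.$$
Each value consists of $n+1$ blocks, the $i$th lying within distance $R$ of $i\lambda v_0$. If $y,y'$ belong to blocks with different indices, then $\varphi(y-y')\ge\lambda\gamma-2R>1$. For $t\le1$, the sets are therefore compared block by block, and (i) holds for $\tilde F_p$.

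Let $\omega$ be a bounded, continuous, nondecreasing modulus of continuity common to all $\tilde F_p$, with $\omega(0)=0$. Put
$$r(x):=d(x,M_0),\qquad F_p(x):=\tilde F_p(x)+\big(\omega(2r(x))+r(x)\big)e.$$
Then $F_p\in\mathcal F$ and $F_p=\tilde F_p$ on $M_0$. Each $F_p(x)$ depends continuously on $p$, so $p\mapsto F_p$ is Borel.

For $x\in M$, choose $x'\in M_0$ with $d(x,x')\le2r(x)$, taking $x'=x$ if $x\in M_0$. Then $q(x',x)\le-r(x)$ and $x'\preceq x$. By Lemma 1 (iii), no point outside $M_0$ is minimal. If $z$ is minimal for the restriction and $x\preceq z$, then $x'\preceq z$, and hence $z\preceq x'\preceq x$. So the minimal points agree, and the domination property passes to $F_p$.

For minimal $z$, we have
$$0\le q(x',z)\le q(x,z)-r(x).$$
Thus, if $\{x_n\}$ is generalized minimizing, then $d(x_n,x_n')\to0$ and $\{x_n'\}$ is generalized minimizing for the restriction. This completes (ii). □

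The second lemma says that, in infinite dimension, every ordering cone has a large family of parallel lines which touch it at exactly one point.

**Lemma 4** *If $\dim Y=\infty$, there are $v\in Y$ and a homeomorphism $\kappa$ of $N$ onto a closed bounded subset of $Y$ such that, for $h\in N$, $\tau\in\mathbb R$, and $\eta\ge0$,*
$$\kappa(h)+\tau v-\eta e\in K\iff\tau=\eta=0.\tag{5}$$

*Proof* Take $v_0$ and $\gamma$ from (4), and let $v=v_0+\lambda e$ with $|\lambda|<\gamma$. Then $\varphi(\pm v)>0$. Hence the convex function
$$\tau\mapsto\varphi(y+\tau v)=\varphi(y+\tau v_0)+\lambda\tau$$
tends to $+\infty$ as $|\tau|\to\infty$, uniformly for bounded $y$. It has more than one minimizer only if $\tau\mapsto\varphi(y+\tau v_0)$ is affine with slope $-\lambda$ on some nondegenerate interval. For fixed $y$, this happens for at most countably many $\lambda$. So we can fix $\lambda$ such that the minimizer is unique for all $y$ in a countable dense set.

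For each $n$, the points $y$ whose interval of minimizers has length at least $1/n$ form a closed set. Therefore the set $U$ of all $y$ with a unique minimizer is a dense $G_\delta$ subset of $Y$.

Let $\Theta$ be the set of $k\in K$ such that the line $k+\mathbb Rv$ meets $K$ only at $k$. By convexity,
$$\Theta=\{k\in K\mid k\pm v/n\notin K\text{ for all }n\},$$
so $\Theta$ is a $G_\delta$ set. If $y\in U$ has minimizer $\tau$ and minimum value $m$, then $me-y-\tau v\in\Theta$. Hence $U\subset-\Theta+\mathbb Rv+\mathbb Re$.

Compact subsets of $Y$ are nowhere dense. By Baire's theorem, $U$ lies in no $\sigma$-compact set. The same then holds for $\Theta$, and so for its intersection with some closed ball. Lemma 2 (ii) provides $\kappa$, with values in this intersection.

If $\kappa(h)+\tau v-\eta e\in K$, then $\kappa(h)+\tau v\in K$, so $\tau=0$. If $\eta>0$, then $\kappa(h)\in\operatorname{int}K$, which is impossible for a point of $\Theta$. This proves (5). □

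**Theorem 2** *Let $M$ be uncountable and $\dim Y\ge2$. For every ordering cone $K$ and every $\alpha\in\{l,u,s\}$, the set $\mathcal W_\alpha$ is*

(i) *Borel, if $\dim Y<\infty$ and $M$ is compact;*

(ii) *$\mathbf\Pi^1_1$-complete, if $\dim Y<\infty$ and $M$ is $\sigma$-compact but not compact;*

(iii) *$\mathbf\Pi^1_2$-complete, if $\dim Y<\infty$ and $M$ is not $\sigma$-compact;*

(iv) *$\mathbf\Pi^1_4$-complete, if $\dim Y=\infty$.*

*In* (ii)–(iv), *the maps $F_p$ of Definition 2 can be chosen so that all have minimal solutions and those with $p\notin P$ are not even weak metrically well-posed. In* (iv), *they can also be chosen to have the domination property.*

*Proof* Proposition 1 gives (i) and all the upper bounds. Let $P\subset\Delta$ belong to the class in question, and let $C$ represent it as in (1). Since $0\notin N$, we may add to $C$ all points with last coordinate $h=0$. Let $\rho$ be the distance to $C$ in the maximum norm. Then $0\le\rho(\dots,h)\le h\le1$ when all arguments lie in $\Delta$.

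In each case, we specify $M_0$, $f$, and $G$. By Lemma 3, it suffices to study the problem on $M_0$.

(ii) Choose in $M$ a copy of $\Delta$ and a further point $o$. Since $M$ is complete and not compact, it contains a separated sequence. After deleting finitely many terms, we obtain a countably infinite separated set $R$ at positive distance from $\Delta\cup\{o\}$. Index $R$ by $Q\times\mathbb N$. Let $M_0:=\{o\}\cup\Delta\cup R$, $G\equiv\{0\}$, and
$$\begin{aligned}
f(p,o)&:=(-2,3,0),\\
f(p,h)&:=(h+\rho(p,h),\,-h+\rho(p,h),\,2)&&(h\in\Delta),\\
f(p,(r,n))&:=(r,-r,2^{-n})&&((r,n)\in R).
\end{aligned}$$
This function is bounded and uniformly continuous. The point $o$ is minimal. No point of $R$ is minimal, since $n$ can be increased. If $h\in Q$ or $\rho(p,h)>0$, there is $r\in Q$ with $|r-h|\le\rho(p,h)$, and $h$ is not minimal. Any other $h\in\Delta$ is preceded only by itself. Hence
$$\operatorname{Min}F_p=\{o\}\cup\{h\in N\mid(p,h)\in C\}.$$

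If $p\in P$, then $\operatorname{Min}F_p=\{o\}$. The first criterion forces every generalized minimizing sequence in $M_0$ to be eventually equal to $o$. If $p\notin P$, take a minimal $h\in N$ and points $r_n\in Q$ converging to $h$. Then $\{(r_n,n)\}$ is generalized minimizing and stays away from $\operatorname{Min}F_p$.

(iii) By Lemma 2 (ii), $M$ contains a closed copy of $N$. Split it into two nonempty relatively clopen parts. In one part, choose a copy of $\Delta$ and a further point $o$. Call the other part $R_\emptyset$. We first construct a closed set $R\subset R_\emptyset$ and a uniformly continuous bijection $R\to\Delta\times N$.

Let $\Sigma$ be the set of finite words over $\{0,1\}^2$ whose second coordinates form a word $0^n1$, $n\ge0$. A nonempty clopen subset of $R_\emptyset$ is complete and not compact, so it contains a separated sequence. We can therefore choose recursively, for each finite sequence $\tau$ of words from $\Sigma$, nonempty clopen sets $R_{\tau\sigma}\subset R_\tau$ $(\sigma\in\Sigma)$ with diameters at most $2^{-|\tau|}$ and mutual distances at least some $\delta_\tau>0$. Put
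$$R:=\bigcap_n\bigcup_{|\tau|=n}R_\tau.$$
For each $n$, a convergent sequence in $R$ eventually stays in a single $R_\tau$ with $|\tau|=n$. So $R$ is closed. By completeness, its points correspond to the infinite sequences of words from $\Sigma$, and concatenation gives a bijection $R\to\Delta\times N$.

If the images of two points differ within the first $n$ letters, the points split at some $\tau$ having fewer than $n$ letters in total. There are only finitely many such $\tau$, so the distance between the points has a positive lower bound depending only on $n$. Thus the bijection is uniformly continuous.

Each element of $N$ has a unique form $0^n1h$ with $n\ge0$ and $h\in N$. So we may label the points of $R$ by triples $(x,n,h)$. Let $M_0:=\{o\}\cup\Delta\cup R$, $G\equiv\{0\}$, and
$$\begin{aligned}
f(p,o)&:=(-2,3,0),\\
f(p,x)&:=(x,-x,2)\qquad(x\in\Delta),\\
f(p,(x,n,h))&:=\big(x+2^{-n}\rho(p,x,h),\,-x+2^{-n}\rho(p,x,h),\,2^{-n}\big).
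\end{aligned}$$
The last expression, as a function of $(p,x,0^n1h)$, extends continuously to $\Delta^3$. The three pieces of $M_0$ are at positive distances from one another, so $f$ is uniformly continuous.

Again $o$ is minimal and no point of $R$ is minimal. A point $x\in\Delta$ fails to be minimal if and only if $\rho(p,x,h)=0$ for some $h\in N$. If $p\in P$, then $\operatorname{Min}F_p=\{o\}$, and the problem is generalized well-posed as in (ii). Otherwise, some $x\in\Delta$ is minimal. For fixed $h\in N$, the sequence $\{(x,n,h)\}_n$ is then generalized minimizing and stays away from $\operatorname{Min}F_p$.

(iv) Take $v$ and $\kappa$ from Lemma 4. Fix a continuous function $\pi:[0,1]^2\to[0,1]$ which is injective on $\Delta^2$. For $p\in\Delta$ and $x,y\in[0,1]$, we define two sets. If $\alpha=l$, let
$$A(p,x,y):=\{tv-\kappa(h)+\rho(p,x,y,t,h)e\mid t\in\Delta,\ h\in N\},\qquad B(p,x):=\{tv\mid t\in\Delta\}.$$
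If $\alpha=u$, let
$$\begin{aligned}A(p,x,y)&:=\{\pi(y,t)v\mid t\in\Delta\},\\ B(p,x)&:=\{\pi(y',t)v+\kappa(h)-\rho(p,x,y',t,h)e\mid y',t\in\Delta,\ h\in N\}.\end{aligned}$$
If $\alpha=s$, add the point $\lambda e$ to both sets of the case $\alpha=l$, where $\lambda$ is a strict upper bound for the norms of all their elements.

These sets are uniformly bounded and depend uniformly continuously on $(p,x,y)$. In each case one of them is compact, and the other is closed. To see the latter, take a convergent sequence of its points. Along a subsequence, the parameters from $\Delta$ and the values of $\rho$ converge. Then $\kappa(h_n)$ converges, so $h_n$ converges in $N$, and the limit point belongs to the set.

For $x,y\in\Delta$, we claim that
$$A(p,x,y)\le^\alpha B(p,x)\iff\forall t\in\Delta\ \exists h\in N:\ (p,x,y,t,h)\in C,\tag{6}$$
$$A(p,x,y)\le^\alpha B(p,x)+\varepsilon e\quad\text{for every }\varepsilon>0.\tag{7}$$
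For $\alpha=l$, the left side of (6) says that for each $t$ there are $t',h$ with
$$\kappa(h)+(t-t')v-\rho(p,x,y,t',h)e\in K.$$
By (5), this means $t'=t$ and $(p,x,y,t,h)\in C$. For $\alpha=u$, it says that for each $t$ there are $y',t',h$ with
$$\kappa(h)+\big(\pi(y',t')-\pi(y,t)\big)v-\rho(p,x,y',t',h)e\in K.$$
By (5), this means $(y',t')=(y,t)$ and $(p,x,y,t,h)\in C$. In both cases, (7) follows by taking equal parameters and $h\in N$ with $h\le\varepsilon$. For $\alpha=s$, the common point $\lambda e$ lies strictly above all other points. It makes the $\le^u$ parts of (6) and (7) true and does not affect the $\le^l$ parts. This proves the claim.

By Lemma 2 (i), $M$ contains a copy $M_0$ of $\Delta^2\times\{0,1,2\}$. On its three layers $L_0,L_1,L_2$, we define
$$\begin{array}{lll}
(x,y,0):&G=A(p,x,y),&f=(x,-x,y,-y),\\
(x,y,1):&G=A(p,x,y),&f=(x,-x,2,2),\\
(x,y,2):&G=B(p,x),&f=(x,-x,3,3).
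\end{array}$$
To define $G$ on all of $M$, extend the coordinates $x,y$ and the indicator $\theta$ of $L_0\cup L_1$ to uniformly continuous functions $M\to[0,1]$. Then put $G:=\theta A(p,x,y)+(1-\theta)B(p,x)$. Each value is the sum of a compact set and a closed set, so it is closed, and Lemma 3 applies.

A point of $L_0$ is preceded in $M_0$ only by itself, so it is minimal. A point $(x,y,1)$ is strictly preceded by $(x,y,0)$. A point $(x,y,2)$ fails to be minimal if and only if $A(p,x,y')\le^\alpha B(p,x)$ for some $y'\in\Delta$, and in this case it is preceded by $(x,y',0)$. So the domination property holds. Moreover, by (1) and (6),
$$p\in P\iff\operatorname{Min}F_p=L_0.$$

If $p\in P$, the third criterion forces every generalized minimizing sequence in $M_0$ to lie eventually in the compact set $L_0$. Hence the problem is generalized well-posed. If $p\notin P$, some $(x,y,2)$ is minimal. By (7), the constant sequence $(x,y,1)$ is generalized minimizing. It has positive distance from $L_0\cup L_2\supset\operatorname{Min}F_p$. □

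*Remark 2* By (ii) and (iii), no Borel criterion exists for cone-closed maps if the domination property is dropped from Theorem 1. By (iv), none exists if cone-closedness is dropped, even for $M=[0,1]$. The lower bounds also hold for every notion lying between generalized and weak metric well-posedness, and hence for all three notions of [21].

Scalar and vector problems are the problems whose values are singletons. The next result shows that they cannot serve as a test for set optimization in infinite dimension.

**Corollary 1** *Let $M$ be uncountable and $\dim Y=\infty$. Let $M',Y',K',\alpha'$ be any setting as in Section 2, and let $\Lambda$ be a standard Borel space. There is no Borel map $(F,\lambda)\mapsto F^\lambda$ from $\mathcal F(M,Y)\times\Lambda$ to the compact-valued members of $\mathcal F(M',Y')$ such that $F$ is generalized well-posed if and only if every $F^\lambda$ is. The same holds with "some" in place of "every".*

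*Proof* By Proposition 1 (ii), such a map would make $\mathcal W_\alpha$ a $\mathbf\Pi^1_2$ set or a $\mathbf\Sigma^1_3$ set, respectively. This contradicts Theorem 2 (iv). □

## 4 Links Between Well-Posedness, Reflexivity, and the Axioms of Set Theory

In this section, $M=[0,1]^2$. We call $F$ and $(\mathrm P_\alpha)$ *convex* if $F$ has convex values and
$$F(\lambda a+(1-\lambda)b)\le^\alpha\lambda F(a)+(1-\lambda)F(b)\qquad(a,b\in M,\ 0\le\lambda\le1).$$
If $Y$ is reflexive, such maps are cone-closed and Theorem 1 applies. We show that convexity alone is not enough.

The first lemma stores countably many scalar criteria in one planar convex set.

**Lemma 5** *There is a map $J$ from $[-1,1]^{\mathbb N}$ to the nonempty compact convex subsets of $\mathbb R^2$ which preserves convex combinations and is Lipschitz for the supremum norm, such that for the cone $\mathbb R^2_+$,*
$$J(a)\le^\alpha J(b)\iff a_j\le b_j\text{ for all }j.$$

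*Proof* Choose nonzero $C^2$ functions $\gamma_j\ge0$ $(j\ge1)$ with disjoint supports in $(0,\pi/2)$ and $|\gamma_j|+|\gamma_j''|\le2^{-j}$. Put
$$\sigma_a(\theta):=1+\sum_ja_j\big(\gamma_j(\theta)-\gamma_j(\theta-\pi)\big)\qquad(0\le\theta\le2\pi).$$
This is a periodic $C^2$ function with $\sigma_a+\sigma_a''>0$. It is therefore the support function of a compact convex set $J(a)$. Since $\sigma_a$ is affine and Lipschitz in $a$, so is $J$.

By separation, $J(a)\le^uJ(b)$ if and only if $\sigma_a\le\sigma_b$ on $[0,\pi/2]$. Likewise, $J(a)\le^lJ(b)$ if and only if $\sigma_a\ge\sigma_b$ on $[\pi,3\pi/2]$. Each condition says that $a_j\le b_j$ for all $j$. □

The second lemma is a convex substitute for the embedding $\kappa$. Let $\mathcal M$ be the set of nonnegative Borel measures $\nu$ on $\Delta^2$ of mass $|\nu|\le1$. It is convex, and it is compact and metrizable in the weak\* topology. Let
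$$\mathcal S:=\{\nu\in\mathcal M\mid\nu(\Delta\times Q)=0\}.$$

**Lemma 6** *Let $Z$ be a nonreflexive Banach space. There is an affine map $T:\mathcal M\to Z$ with bounded range and the following property. If $\nu_k\in\mathcal S$, $\nu_k\to\nu$ in $\mathcal M$, and $T\nu_k\to z$ in norm, then $\nu\in\mathcal S$ and $z=T\nu$.*

*Proof* Take $z^*\in Z^*$ of norm one. The set $\{z\mid z^*(z)=1,\ \|z\|\le2\}$ contains a translate of a ball of the nonreflexive space $\ker z^*$. By Lemma 2 (iv), it contains a basic sequence, which we index as $\{z_{i,n}\}_{i,n\ge1}$.

Write $Q=\{r_1,r_2,\dots\}$. Let $U_{i,n}$ be the clopen set of all $(t,h)\in\Delta^2$ such that $h$ first differs from $r_i$ at the $n$th place. Define
$$T\nu:=\sum_{i,n}2^{-i}\nu(U_{i,n})\,z_{i,n}.$$
The series converges absolutely, $\|T\nu\|\le2$, and
$$z^*(T\nu)=|\nu|-\sum_i2^{-i}\nu(\Delta\times\{r_i\}).$$
So $\nu\in\mathcal S$ if and only if $z^*(T\nu)=|\nu|$.

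In the situation of the lemma, $z$ lies in the closed span of the basic sequence. Its coordinates are $\lim_k2^{-i}\nu_k(U_{i,n})=2^{-i}\nu(U_{i,n})$. Hence $z=T\nu$, and $z^*(T\nu)=\lim_k|\nu_k|=|\nu|$. □

**Theorem 3** *Let $Z$ be a nonreflexive separable Banach space with an ordering cone $K_Z$. Let $Y=\mathbb R^5\times Z$, $K=\mathbb R^5_+\times K_Z$, and $M=[0,1]^2$. For every $\alpha\in\{l,u,s\}$ and every compact $C\subset\Delta^4$, there is a Borel map $p\mapsto F_p\in\mathcal F$ such that each $F_p$ is convex and Lipschitz, has the domination property, and satisfies*
$$F_p\in\mathcal W_\alpha\iff\forall x\in\Delta\ \exists t\in\Delta\ \forall h\in N:\ (p,x,t,h)\notin C.\tag{8}$$
*In particular, the set of generalized well-posed convex problems is $\mathbf\Pi^1_3$-hard.*

*Proof* Fix $p$. For $x\in[0,1]$, let $C(x):=\{(t,h)\mid(p,x,t,h)\in C\}$. Call $x$ *covered* if for every $t\in\Delta$ there is $h\in N$ with $(t,h)\in C(x)$. Points outside $\Delta$ are never covered, so the right side of (8) says that no point is covered. We construct $F_p$ so that its only nonminimal points are the points $(x,0)$ with $x$ covered.

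*Step 1. Two penalty functions.* Write $C=\bigcap_jC_j$ with decreasing clopen sets $C_j\subset\Delta^4$. Let $(I_j,V_j)_{j\ge1}$ list, each infinitely often, all pairs consisting of a bounded open interval with rational endpoints and a clopen subset of $\Delta^2$. Choose $C^2$ functions $\beta_j\ge0$ on $\mathbb R$, positive exactly on $I_j$, with $|\beta_j|,|\beta_j'|,|\beta_j''|\le1$.

Put $\varepsilon_j:=2^{-j}/7$ if $\{p\}\times I_j\times V_j$ is disjoint from $C_j$, and $\varepsilon_j:=0$ otherwise. Each $\varepsilon_j$ is a locally constant function of $p$. For $(x,y)\in M$ and $\nu\in\mathcal M$, let
$$\Phi(x,y,\nu):=\sum_j\varepsilon_j\beta_j(x)^2\big(\max\{0,\nu(V_j)+y-1\}\big)^2,\qquad\Psi(x,\nu):=\sum_j\varepsilon_j\beta_j(x)^2\nu(V_j).$$
Both functions are continuous, take values in $[0,1]$, and are Lipschitz in $(x,y)$ uniformly in $\nu$.

By compactness, the sets $V_j$ with $\varepsilon_j\beta_j(x)>0$ are exactly the clopen sets disjoint from $C(x)$. The complement of $C(x)$ is an increasing union of such sets. Hence
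$$\Phi(x,y,\nu)=0\iff\nu(\Delta^2\setminus C(x))\le1-y,\qquad\Psi(x,\nu)=0\iff\nu(\Delta^2\setminus C(x))=0.\tag{9}$$

The function $(x,\xi)\mapsto5x^2+\beta_j(x)^2\xi^2$ is convex on $[0,1]^2$. Indeed, the first diagonal entry of its Hessian is at least $8$, the second equals $2\beta_j^2$, and the off-diagonal entry has modulus at most $4\beta_j$. This function is also nondecreasing in $\xi$, so it stays convex when $\xi$ is replaced by a convex function with values in $[0,1]$. Moreover, $2x^2-\beta_j(x)^2$ is convex, and hence so is $7x^2-(1-y^2)\beta_j(x)^2$. Since $7\sum_j\varepsilon_j\le1$, we conclude that
$$\begin{gathered}x^2+\Phi(x,y,\nu)\ \text{ is convex in }(x,y,\nu),\\ x^2-(1-y^2)\Psi(x,\nu)\ \text{ is convex in }(x,y)\text{ and affine in }\nu.\end{gathered}\tag{10}$$

*Step 2. A moment map.* In $\mathbb R^3$, put $\mathbf i:=(0,1,0)$ and
$$m(t):=\big(-(1+t),\,(1+t)^2,\,1\big),\qquad m(\nu):=\int m(t)\,d\nu(t,h).$$
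Then $m(\mathcal S)$ is the compact set $\operatorname{conv}(\{0\}\cup m(\Delta))$. So every $m(\nu)$ is a finite nonnegative combination of points $m(t)$ with total weight at most one. Consequently,
$$\begin{gathered}\text{if }x\text{ is covered and }\nu\in\mathcal S,\text{ there is }\tilde\nu\in\mathcal S\\ \text{concentrated on }C(x)\text{ with }m(\tilde\nu)=m(\nu).\end{gathered}\tag{11}$$

Next, let $\nu\in\mathcal S$, $\eta\ge0$, $\lambda>0$, and $t_0\in\Delta$. In the componentwise order,
$$m(\nu)+\eta\mathbf i\le\lambda m(t_0)\ \Longrightarrow\ \eta=0,\ \ |\nu|=\lambda,\ \text{ and }\nu\text{ is concentrated on }\{t_0\}\times N.\tag{12}$$
Indeed, taking the scalar product with $(2(1+t_0),1,(1+t_0)^2)$ gives $\int(t-t_0)^2d\nu+\eta\le0$. This proves the first and last assertions. Then $m(\nu)=|\nu|m(t_0)$, and the first and third coordinates give $|\nu|=\lambda$.

*Step 3. A convex map into $\mathbb R^3\times Z$.* Order this space by $K_0:=\mathbb R^3_+\times K_Z$. Take $T$ from Lemma 6. Choose $w\in Z$ with $w+T\nu-T\nu'\in K_Z$ for all $\nu,\nu'\in\mathcal M$, which is possible since $K_Z$ has nonempty interior. Define
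$$G^l(x,y):=\big\{\big(m(\nu)+\eta\mathbf i,\ T\nu-yw\big)\ \big|\ \nu\in\mathcal S,\ x^2+\Phi(x,y,\nu)\le\eta\le2\big\}.$$
Let $G^u(x,y)$ be the set of all points
$$\Big(-(1-y)m(\nu)-y\,m(\nu')+\big[x^2-(1-y^2)\Psi(x,\nu)\big]\mathbf i,\ \ T\nu-yw\Big),\qquad\nu,\nu'\in\mathcal S.\tag{13}$$

Both maps are Lipschitz and have uniformly bounded values. The values are closed. Indeed, for a convergent sequence in one of them, we may assume that the measures $\nu_k$ converge in $\mathcal M$ and that $\eta_k$, or $m(\nu_k')$, converges. The $Z$-components converge as well, so Lemma 6 shows that the limit belongs to the same value.

By (10), the graph of $G^l$ is convex, so $G^l$ is convex for $\le^l$. The point (13) is affine in $(\nu,\nu')$, so $G^u$ has convex values. For fixed $(\nu,\nu')$, it is a $K_0$-convex function of $(x,y)$ by (10). Hence $G^u$ is convex for $\le^u$.

Finally, fix a point $a^*$ with $G^l(x,y)\subset a^*-K_0$ for all $(x,y)$, and put
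$$G^s(x,y):=\operatorname{conv}\big(G^l(x,y)\cup\{a^*\}\big).$$
This map is Lipschitz and has closed bounded convex values. It satisfies $G^s+K_0=G^l+K_0$ and $G^s-K_0=a^*-K_0$. So it is convex for $\le^s$, and its values compare under $\le^s$ exactly as those of $G^l$ do under $\le^l$.

*Step 4. Comparison with $y=0$.* We prove the following two assertions.

(a) If $G^\alpha(x,y)\le^\alpha G^\alpha(x,0)$ for some $y>0$, then $x$ is covered.

(b) If $x$ is covered, then $G^\alpha(x,1)\le^\alpha G^\alpha(x,0)$.

It suffices to treat $\alpha=l$ and $\alpha=u$. For (a), fix $t\in\Delta$ and let $\nu_t$ be a unit point mass on $\{t\}\times N$.

If $\alpha=l$, the point $(m(t)+x^2\mathbf i,T\nu_t)$ belongs to $G^l(x,0)$, so it lies above a point of $G^l(x,y)$. Hence $m(\nu)+\Phi(x,y,\nu)\mathbf i\le m(t)$ for some $\nu\in\mathcal S$. By (12) and (9), $\nu$ is a probability measure on $\{t\}\times N$ with $\nu(C(x))\ge y$.

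If $\alpha=u$, take the point (13) with $(\nu,\nu')=(0,\nu_t)$. It lies below a point of $G^u(x,0)$. Hence $m(\nu)+\Psi(x,\nu)\mathbf i\le y\,m(t)$ for some $\nu\in\mathcal S$. By (12) and (9), this measure is concentrated on $\{t\}\times N$ and $\nu(C(x))=y$.

In both cases $C(x)$ meets $\{t\}\times N$, which proves (a).

For (b), we use (11) and (9). A point of $G^l(x,0)$ with parameter $\nu$ lies above
$$(m(\tilde\nu)+x^2\mathbf i,\ T\tilde\nu-w)\in G^l(x,1).$$
A point of $G^u(x,1)$ has the form $(-m(\nu')+x^2\mathbf i,\ T\nu-w)$, and it lies below
$$(-m(\tilde\nu')+x^2\mathbf i,\ T\tilde\nu')\in G^u(x,0).$$

*Step 5. The objective map.* For $r\in(0,1]$, let
$$g_r(y):=\max\{r-y,\ r(y-r)\}\qquad(0\le y\le1).$$
This function is convex and $1$-Lipschitz, vanishes only at $y=r$, and satisfies $0\le g_r(y)\le r=g_r(0)$. Let $a(x,y)\in[-1,1]^{\mathbb N}$ list the numbers $x$, $-x$, and $g_r(y)$ for rational $r\in(0,1]$. If $y>0$ and $y'\ne y$, then $g_r(y')>g_r(y)$ for $r$ near $y$. Therefore
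$$a(x',y')\le a(x,y)\iff x'=x\ \text{ and }\ (y'=y\ \text{ or }\ y=0).\tag{14}$$

With $J$ from Lemma 5, define
$$F_p(x,y):=J(a(x,y))\times G^\alpha(x,y).$$
Products are compared factor by factor, so $F_p$ is convex. It is Lipschitz and has closed bounded values. These values depend continuously on $p$, so $p\mapsto F_p$ is Borel.

By (14), every point with $y>0$ is minimal. By (14) and Step 4, the point $(x,0)$ fails to be minimal if and only if $x$ is covered, and it is then preceded by $(x,1)$. In particular, the domination property holds.

If no point is covered, then $\operatorname{Min}F_p=M$, and the problem is generalized well-posed because $M$ is compact. If $x$ is covered, the minimal points $(x,1/n)$ form a generalized minimizing sequence converging to the nonminimal point $(x,0)$. This proves (8). The last assertion follows from (1). □

**Corollary 2** *Let $M=[0,1]^2$ and $\alpha\in\{l,u,s\}$. A separable Banach space $Y$ is reflexive if and only if, for every ordering cone in $Y$, some Borel subset of $\mathcal F$ contains the same convex maps as $\mathcal W_\alpha$.*

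*Proof* If $Y$ is reflexive, convex maps are cone-closed, and Proposition 1 (ii) applies. Otherwise, $Y$ is isomorphic to $\mathbb R^5\times Z$ with $Z$ nonreflexive. For a functional $z^*$ of norm one, $K_Z:=\{z\mid\|z\|\le2z^*(z)\}$ is an ordering cone. By Theorem 3, such a Borel set for the cone $\mathbb R^5_+\times K_Z$ would make every $\mathbf\Pi^1_3$ subset of $\Delta$ Borel. □

We finish with the independence result. Let $c$ be the space of convergent real sequences, ordered by the cone $c_+$ of nonnegative sequences. A real, meaning here an element of $\Delta$, is *constructible* if it belongs to Gödel's universe $L$.

**Theorem 4** *Let $M=[0,1]^2$, $Y=c$, $K=c_+$, and $\alpha\in\{l,u,s\}$. There is an explicit definition, without parameters, of a map $F^*:M\rightrightarrows c$ for which ZFC proves the following statements.*

(i) *$F^*$ is convex and Lipschitz, has nonempty closed bounded values, and has the domination property.*

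(ii) *The problem $(\mathrm P_\alpha)$ for $F^*$ is generalized well-posed if and only if every real is constructible.*

*Consequently, if ZFC is consistent, it neither proves nor refutes that this problem is generalized well-posed.*

*Proof* By a theorem of Gödel, the set of constructible reals is defined, provably in ZFC, by a $\Sigma^1_2$ formula without parameters [14, Theorem 25.26]. In normal form, this gives a primitive recursive relation $R$ such that
$$x\in L\iff\exists t\in\Delta\ \forall\sigma\in\{0,1,2,\dots\}^{\mathbb N}\ \exists n:\ R(x|n,t|n,\sigma|n),$$
where $x|n$ denotes the first $n$ terms of $x$.

Encode $\sigma$ by $h=0^{\sigma_1}10^{\sigma_2}1\cdots\in N$. Let $C_j$ consist of all $(p,x,t,h)\in\Delta^4$ such that $R(x|n,t|n,\sigma|n)$ fails whenever the first $j$ digits of $h$ contain at least $n$ ones. In that case, these digits determine $\sigma|n$. The sets $C_j$ form a decreasing recursive sequence of clopen sets which impose no condition on $p$. Their intersection $C$ satisfies
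$$x\in L\iff\exists t\in\Delta\ \forall h\in N:\ (0,x,t,h)\notin C.$$

Identify $(c,c_+)$ with $(\mathbb R^5\times c,\ \mathbb R^5_+\times c_+)$, and let $F^*$ be the map $F_0$ constructed from $\{C_j\}$ in Theorem 3. Every choice in that construction can be made explicit. We use fixed recursive enumerations, and we take $\gamma_j$ and $\beta_j$ to be suitably scaled functions $\xi\mapsto(\max\{0,(\xi-a)(b-\xi)\})^3$ with rational $a<b$. In Lemma 6, we take the basis $(1,\dots,1,0,0,\dots)$ of $c_0\subset c$, with the first coordinate as $z^*$. Finally, we take $w=(1,1,\dots)$ and $a^*=(6,6,\dots)$. Theorem 3 now gives (i) and (ii).

Under the axiom $V=L$, every real is constructible. There are at most $\aleph_1$ constructible reals, so some real is not constructible if the continuum hypothesis fails. By the theorems of Gödel and Cohen [14, Chapters 13 and 14], each of these two assumptions is consistent with ZFC if ZFC is consistent. □

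*Remark 3* Theorem 4 is not obtained by encoding an undecidable arithmetical sentence, which could be done with scalar problems too. Here the answer changes between models with the same arithmetic: the problem is generalized well-posed in $L$ and ceases to be so when one Cohen real is added. For cone-closed maps, the proof of Proposition 1 (ii) expresses generalized well-posedness by a $\Pi^1_2$ formula in the data. By Shoenfield's absoluteness theorem [14, Theorem 25.20], forcing cannot change its truth value. The phenomenon is thus caused by nonclosed sums $F(x)\pm K$. It disappears if these sums are replaced by their closures, as is customary in the complete lattice approach [10].

*Remark 4* For convex problems, we have proved $\mathbf\Pi^1_3$-hardness only, and only for the product cones of Theorem 3. We have not determined their exact projective level.
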